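\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{Wandering bumps in noisy theta neuron networks:\\ Brownian limit and a sum rule at threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a ring of $N$ theta neurons with independent white noise of intensity $D>0$, synapses that decay at rate $\beta$, and an even coupling kernel. We prove that a network started in a linearly stable mean field bump keeps the shape of the bump for any time polynomial in $N$. On the time scale $N$, its position converges to a Brownian motion whose variance is given by quadratures. We deduce the required stability from that of the classical rate equation in two cases. The first is slow synapses. The second allows any fixed $\beta$, and requires weak noise, a positive semidefinite kernel and a nondegenerate noiseless bump. In the second case the variance rate is asymptotic to an explicit multiple of $D\log(1/D)/N$, and the leading fluctuations come from the edges of the bump. The edges also exert a friction that persists as $D\to0$. It is fixed by an exact sum rule for the linear response of the neuron.
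\end{abstract}

\section{Introduction}

A neural circuit can store a direction as the position of a localized patch of spiking neurons, called a bump. In a translation invariant circuit nothing holds the bump in place. Simulated bumps wander, and the memory degrades~\cite{Compte,LC}. One would like to compute the rate of this loss from the equations of the neurons and synapses.

Qiu and Chow~\cite{QC14} studied the problem for theta neurons with Mexican hat coupling. Their simulated network followed mean field theory when the synapses were slow. With fast synapses it did not, although the mean field bump appeared to be stable. They attributed the discrepancy to the finite number of neurons and pointed to the boundary of the bump as its source. They left open both the stability analysis and the description of the finite size effect.

We address these questions for their model on the ring $\mathbb R/\mathbb Z$, with neurons at $z_j=j/N$:
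\begin{align}
d\theta_j&=\big[1-\cos\theta_j+(I+u(z_j,t))(1+\cos\theta_j)\big]dt+\sqrt D\,(1+\cos\theta_j)\circ dW_j,\label{micro1}\\
du(z,t)&=-\beta u(z,t)\,dt+\frac\beta N\sum_{j=1}^N w(z-z_j)\,dn(\theta_j(t)).\label{micro2}
\end{align}
The $W_j$ are independent Wiener processes, and $\circ$ denotes the Stratonovich integral. The function $n(\theta)=\lfloor(\theta+\pi)/2\pi\rfloor$ counts spikes. At $\theta=\pi$ the noise vanishes and the velocity is $2$, so the count never decreases. Throughout, $I$ is constant, $w$ is even and Lipschitz, and $w'$ has bounded variation.

Theorem~\ref{T1} shows that, for $D>0$, a linearly stable bump performs a Brownian motion on the time scale $N$, and gives the variance. Theorem~\ref{T2} derives linear stability from stability in the rate equation, either for slow synapses or for weak noise. The weak noise case assumes a positive semidefinite kernel and a nondegenerate noiseless bump, and it includes the $D\log(1/D)$ law. The noiseless network itself is not covered.

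Expansions in $1/N$ about a fixed mean field state were developed in~\cite{BC,QC18}. Bump diffusion has been calculated formally for stochastic neural fields~\cite{KE} and Poisson neurons~\cite{BF}, and approximately for integrate-and-fire networks~\cite{SDG}. The closest theorems are those of Agathe-Nerine~\cite{AN}, for bumps of Hawkes processes with cosine coupling, and of Lu\c con and Poquet~\cite{LP}, for fronts. In those models the firing rate is an instantaneous function of the drive. Mean field theory is then the rate equation, and $\beta$ only sets its unit of time. A theta neuron remembers its phase and, at weak noise, resonates sharply, so stability depends on more than the firing rate. We know of no earlier proof of Brownian wandering for neurons that generate their spikes by membrane dynamics.

We borrow several ideas. Recentering on successive time windows comes from~\cite{BGP}, and Volterra equations for spiking populations were used in~\cite{CTV}. The function $h$ below is the mean first passage phase of~\cite{SP}. The link between the voltage equation and a random Schr\"odinger operator goes back to~\cite{FL,Halperin}. Our sum rule is related to the trace formulas of~\cite{GS}.

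\section{Response function and mean field equation}\label{S2}

Consider one neuron with constant input $q$ in place of $I+u$. Its voltage $V=\tan(\theta/2)$ obeys $dV=(V^2+q)dt+\sqrt D\,dW$ and is reinjected at $-\infty$ after each spike. Put $B=\partial_V=(1+\cos\theta)\partial_\theta$. The generator is $L=(V^2+q)B+\frac D2B^2$, and we write $P_t=e^{tL}$.

The stationary voltage density $p$ and the firing rate $f$ satisfy $(V^2+q)p-\frac D2p'=f$. This gives the classical formulas~\cite{FL,Halperin}
\begin{equation}\label{pf}
p(V)=\frac{2f}{D}\int_0^\infty e^{-\frac2D[(V^2+q)y+Vy^2+y^3/3]}dy,\qquad
\frac1{f(q)}=\sqrt{\frac{2\pi}{D}}\int_0^\infty e^{-\frac2D(qy+y^3/12)}\frac{dy}{\sqrt y}.
\end{equation}
In particular $f'>0$. Write $\av g=\av g_q$ for stationary averages. With $V_1,V_2$ independent of density $p$, define
\[
Z(V)=p(-V),\qquad \rho(q)=\Prob(V_1+V_2>0),\qquad k(V)=\Prob(V_2>-V)-\rho,\qquad h=n+k .
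\]
We regard $Z$ and $k$ as periodic functions of $\theta$. The jump of $k$ at $\pi$ cancels that of $n$. Substituting $y\to y/V^2$ in \eqref{pf} shows that $V^2p(V)$ is smooth in $(1/V,q)$ near $1/V=0$. Hence $h$ and $Z$ are smooth in $(\theta,q)$, and
\begin{equation}\label{h}
Bh=Z,\qquad Lh=f,\qquad \av k=0,\qquad \av Z=f'.
\end{equation}
The last identity follows by differentiating $Lh=f$ in $q$ and averaging. Finally, set
\[
S(t,q)=\av{BP_tk},\qquad \hat S(\lambda,q)=\int_0^\infty e^{-\lambda t}S(t,q)\,dt .
\]
Positive constants $C,c,\gamma$ may change from line to line.

\begin{lemma}\label{L1}
Fix $D>0$. Locally uniformly in $q$, every bounded measurable periodic $g$ satisfies
\begin{equation}\label{mix}
\|P_tg-\av g\|_\infty\le Ce^{-\gamma t}\|g\|_\infty,\qquad \|BP_tg\|_\infty\le Ct^{-1/2}e^{-\gamma t}\|g\|_\infty .
\end{equation}
Moreover, $|S|+|\partial_qS|\le Ce^{-\gamma t}$, and
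\begin{equation}\label{Sid}
S(t,q)=\av Z-P_tZ\big|_{\theta=\pi},\qquad \hat S(0,q)=-\av{\partial_qk}=\tfrac12\rho'(q).
\end{equation}
\end{lemma}

\begin{proof}
The field $B$ and its iterated brackets with the drift span the Lie algebra of $\partial_V,V\partial_V,V^2\partial_V$. These fields have no common zero on the circle, so the transition density is smooth by H\"ormander's theorem. The noise can steer any phase to any neighborhood of $0$ in unit time. Doeblin's theorem therefore gives the first bound. It is locally uniform because $P_t$ is norm continuous in $q$, by Girsanov's theorem.

The Kusuoka--Stroock estimate~\cite{Kusuoka} states that $\|BP_tg\|_\infty\le Ct^{-1/2}\|g\|_\infty$ for $t\le1$, whenever $B$ is a noise field of a Stratonovich equation with $C_b^\infty$ coefficients and finitely generated brackets. It applies here. Uniformity in $q$ follows from $P^q_t=P^0_t+q\int_0^tP^0_{t-s}BP^q_s\,ds$ and Gronwall's inequality. For $t>1$, apply the estimate at time $1$ to $P_{t-1}g-\av g$.

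Let $\Phi_t$ be the stochastic flow on the circle and let $\iota(\theta)=-\theta$. The coefficients in \eqref{micro1} are even, so $\Phi_t^{-1}$ has the law of $\iota\Phi_t\iota$. Thus $\E\,p\circ\Phi_t^{-1}=(P_tZ)\circ\iota$, where $p$ is viewed as a function on the circle. Since $dk=Z\,dV-\delta_\pi$,
\[
S=\oint p\,d(P_tk)=\oint (P_tZ)\circ\iota\;dk=\av Z-P_tZ|_{\theta=\pi}.
\]
We also have $\partial_qP_t=\int_0^tP_{t-s}BP_s\,ds$ and, for fixed $g$, $\partial_q\av g=\int_0^\infty\av{BP_sg}\,ds$. With \eqref{mix}, these give the bounds on $S$ and $\partial_qS$. They also give $\hat S(0,q)=\int k\,\partial_qp\,dV$. This equals $-\av{\partial_qk}$ because $\av k=0$, and it equals $\rho'/2$ by the symmetry between $V_1$ and $V_2$.
\end{proof}

Now let the input be $q+v(t)$, with $v$ bounded and adapted. It\^o's formula gives
\begin{equation}\label{duh}
g(\theta(t))=P_tg(\theta(0))+\int_0^tBP_{t-s}g(\theta(s))\,\big(v\,ds+\sqrt D\,dW\big)
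\end{equation}
for smooth periodic $g$. By \eqref{mix} and a monotone class argument, this extends to bounded measurable $g$. Applying it to $k$ and using \eqref{h}, we obtain
\begin{equation}\label{count}
n(\theta(t))-n(\theta(0))=ft+(k-P_tk)(\theta(0))+\int_0^t(Z-BP_{t-s}k)(\theta(s))\,\big(v\,ds+\sqrt D\,dW\big).
\end{equation}
The linear response kernel of the spike count is therefore $f'-S(t)$. The transfer function of the firing rate is $\chi(\lambda,q)=f'(q)-\lambda\hat S(\lambda,q)$.

Write $\cW v=w*v$. The mean field equations for the phase density $\phi$ and the drive are~\cite{QC14}
\[
\partial_t\phi=L^*_{I+u}\phi,\qquad \partial_tu=-\beta u+2\beta\,\cW\phi|_{\theta=\pi}.
\]
A \emph{bump} is an even, nonconstant, continuous solution of the stationary equation
\begin{equation}\label{bump}
U=\cW f(I+U).
\end{equation}
We put $q(z)=I+U(z)$. Under integrals in $z$, single neuron quantities are evaluated at $q(z)$. For $D>0$ a bump is smooth. For $D=0$ we use $f_0(q)=\sqrt{\max(q,0)}/\pi$ in \eqref{bump}.

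The operator $v\mapsto\cW(f'v)$ has real eigenvalues, and $U'$ is an eigenfunction with eigenvalue $1$. We call the bump \emph{rate stable} if this eigenvalue is simple and is the largest. This is the usual criterion for the rate equation $\partial_tu=-u+\cW f(I+u)$, and it does not involve $\beta$.

For the spiking model with $D>0$, a mode $e^{\lambda t}v(z)$ of the drive satisfies
\begin{equation}\label{eig}
(1+\lambda/\beta)\,v=\cW\big(\chi(\lambda,q)\,v\big).
\end{equation}
Define the friction of the bump by
\begin{equation}\label{Gamma}
\Gamma=\int U'^2\Big(\frac{f'}{\beta}+\frac{\rho'}2\Big)dz .
\end{equation}
We call the bump \emph{stable} if $\Gamma>0$ and the only nonzero solutions of \eqref{eig} with $\re\lambda\ge0$ have $\lambda=0$ and $v\in\mathbb CU'$. We write $\|\cdot\|_{\pm1}$ for the Sobolev norms $H^{\pm1}$ on the ring. Our assumptions give $\hat w(m)=O(m^{-2})$, so $\cW$ is bounded from $H^{-1}$ to $H^1$.

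\begin{theorem}\label{T1}
Let $D,\beta>0$ and let $U$ be a stable bump. Start \eqref{micro1}--\eqref{micro2} from $u=U$, with independent phases that are stationary for the inputs $q(z_j)$. For each $\epsilon>0$ there is an adapted real process $X_N$ such that, for every $K>0$,
\[
\Prob\Big(\sup_{t\le N^K}\|u(\cdot,t)-U(\cdot-X_N(t))\|_1\le N^{-1/2+\epsilon}\Big)=1-O(N^{-K}).
\]
The process $X_N(Nt)$ converges in law, uniformly on bounded intervals of $t$, to a driftless Brownian motion of variance $\sigma^2t$, where
\begin{equation}\label{sigma}
\sigma^2=\frac{D}{\Gamma^2}\int U'^2\,\av{Z^2}\,dz,\qquad \av{Z^2}=\int p(V)\,p(-V)^2\,dV .
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
(a) For any $D>0$, a rate stable bump is stable for all sufficiently small $\beta$.

(b) Suppose that $\hat w(m)\ge0$ for all $m$. Let $U_0$ be a rate stable bump for $D=0$. Suppose that $I+U_0$ has zeros $z_e$, all simple, and that each of its positive level sets has measure zero. Put
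\[
\mathcal E=\sum_e|U_0'(z_e)|,\qquad \Gamma_0=\int_{I+U_0>0}\frac{U_0'^2}{2\pi\sqrt{I+U_0}}\,dz .
\]
Then there are bumps $U_D$ converging to $U_0$ in $C^2$ as $D\to0$. For every $\beta_1<\infty$ there is $D_0>0$ such that $U_D$ is stable whenever $0<D<D_0$ and $0<\beta\le\beta_1$. Uniformly in these $\beta$, as $D\to0$,
\begin{equation}\label{law}
\Gamma\sim\frac{\Gamma_0}{\beta}+\frac{\mathcal E}4,\qquad
\sigma^2\sim\frac{4\,\mathcal E}{\pi^2\,(\mathcal E+4\Gamma_0/\beta)^2}\;D\log\frac1D .
\end{equation}
\end{theorem}

All the hypotheses of (b) hold for $w=J\cos2\pi z$ with $J>0$ and $I$ near $0$. Indeed, at $I=0$ the bump is $U_0=A\cos2\pi z$, with $\sqrt A=\frac J\pi\int(\cos2\pi z)_+^{3/2}dz$. The operator $\cW f_0'$ has rank two. Its nonzero eigenvalues are $1$ on $U_0'$ and $1/2$ on $U_0$, since $qf_0'(q)=f_0(q)/2$. The implicit function theorem for $A$ covers nearby $I$.

The kernel simulated in~\cite{QC14} is $ae^{-a|z|}-e^{-|z|}$ with $a=2.6$. Its Fourier transform is
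\[
\frac{2(a^2-1)\xi^2}{(a^2+\xi^2)(1+\xi^2)}\ge0 .
\]
Wrapped on a ring of any length, it satisfies all our conditions on $w$. For this kernel the conditions on $U_0$ remain hypotheses.

\section{Uniform input and a sum rule}\label{S3}

For any $a>0$, the single neuron equation is invariant under
\begin{equation}\label{scale}
(V,t,q,D)\to(aV,\ t/a,\ a^2q,\ a^3D).
\end{equation}
Under this map $f\to af$, $Z\to Z/a$, $\rho\to\rho$ and $\hat S\to\hat S/a^2$, with $\lambda\to a\lambda$. In particular $\hat S\,dq$ is invariant. Large $|q|$ at $D=1$ is equivalent to $q=\pm1$ with small noise $\varepsilon=|q|^{-3/2}$.

\begin{lemma}\label{L2}
For $q=\pm1$ and small $D=\varepsilon$, we have $\|P_tg-\av g\|_\infty\le Ce^{-c\varepsilon t}\|g\|_\infty$, with $C,c$ independent of $\varepsilon$.
\end{lemma}

\begin{proof}
It suffices to show that two independent copies meet by time $C/\varepsilon$ with probability at least $c$, from any starting points.

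For $q=1$ we have $L=2\partial_\theta+\frac\varepsilon2B^2$. Every smooth function of zero mean on the circle equals $LF+O(\varepsilon)$ for a fixed smooth $F$. By It\^o's formula, time averages over intervals of length $t/\varepsilon$ therefore converge to averages over the circle. The It\^o correction $-\frac\varepsilon2\sin\theta(1+\cos\theta)$ averages to zero, and $(1+\cos\theta)^2$ averages to $3/2$. So the increment of the phase difference at time $t/\varepsilon$ converges to a Brownian motion of variance $3t$, uniformly in the starting points. Its range exceeds $2\pi$ by $t=1$ with positive probability.

For $q=-1$ the drift is $-2\cos\theta$. The function $F=e^{\sin\theta}$ satisfies
\[
LF\le F\,\big[-\cos^2\theta-\tfrac\varepsilon2\sin\theta+C\varepsilon^2\big].
\]
Thus $LF\le\varepsilon/4$ everywhere. If $K$ is large, then $LF\le-\varepsilon$ outside the arc $|\theta+\pi/2|\le K\sqrt\varepsilon$. Dynkin's formula for $F(\theta)+F(\theta')$ shows that the expected time until both copies lie in this arc is at most $C/\varepsilon$. From there the variables $(\theta+\pi/2)/\sqrt\varepsilon$ converge to independent Ornstein--Uhlenbeck processes. These cross within unit time with probability bounded below.
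\end{proof}

\begin{lemma}\label{L3}
Let $D=1$.

(a) As $q\to-\infty$, the quantities $f$, $f'$, $\rho$, $\av{Z^2}$ and $\int_0^\infty|S|\,dt$ are $O(e^{-c|q|^{3/2}})$.

(b) As $q\to+\infty$, we have $f'\sim1/(2\pi\sqrt q)$, $\rho\to1/2$, $\av{Z^2}\sim3/(8\pi^2q)$ and $\int_0^\infty|S|\,dt=O(\sqrt q)$. With $\varepsilon=q^{-3/2}$,
\begin{align}
\re\hat S(i\omega,q)&\ge-\frac Cq\Big(\varepsilon+\sum_{m=1}^3\frac{\varepsilon}{\varepsilon+\big|\,|\omega|/\sqrt q-2m\big|}\Big)&&\text{for all real }\omega,\label{neg}\\
|\hat S(i\omega,q)|&\le C(1+|\omega|)\,q^{-3/2}&&\text{for }\omega^2\le q.\label{tail}
\end{align}
\end{lemma}

\begin{proof}
(a) Laplace's method in \eqref{pf} shows that $f$ and $f'$ are $\exp(-(\frac83+o(1))|q|^{3/2})$. The bracket in the formula for $p$ is at least $qy+y^3/12$ for all $V$, so $\|p\|_\infty\le C|q|^{1/4}$. For $V\ge0$ it is at least $V^2y+qy+y^3/3$, so $\sup_{V\ge0}p$ and $\int_0^\infty p$ are at most $\exp(-(\frac43+o(1))|q|^{3/2})$. This bounds $\rho\le2\int_0^\infty p$ and $\av{Z^2}\le\|p\|_\infty f'$.

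A neuron started at $\theta=-\pi$ stays below a stationary neuron started in $(-\pi,\pi)$ and driven by the same noise. Hence
\[
0\le P_tZ|_{\theta=\pi}\le\sup_{V\ge0}p+\|p\|_\infty\Big(\int_0^\infty p+ft\Big).
\]
Use this in \eqref{Sid} for $t\le|q|^3$. For later times, Lemma~\ref{L2} and \eqref{scale} give $|S|\le C\|p\|_\infty e^{-ct/|q|}$.

(b) The asymptotics of $f'$ follows from \eqref{pf}. For the rest, scale to $q=1$, $D=\varepsilon$. Substituting $y\to\varepsilon y/2$ in \eqref{pf} gives, uniformly in $V$,
\[
Z=\frac1{\pi(1+V^2)}+\frac{\varepsilon V}{\pi(1+V^2)^3}+O(\varepsilon^2)
=\frac{1+\cos\theta}{2\pi}+\frac{\varepsilon\sin\theta\,(1+\cos\theta)^2}{8\pi}+O(\varepsilon^2).
\]
Thus $p$ converges in $L^1$ to the Cauchy density, which gives the limits of $\rho$ and $\av{Z^2}$.

The operator $2\partial_\theta$ has simple eigenvalues, and $B^2$ raises the degree of a trigonometric polynomial by at most two. Two steps of formal perturbation theory give, for $0<|m|\le3$, trigonometric polynomials $e_m=e^{im\theta}+O(\varepsilon)$ with
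\[
(L-\mu_m)e_m=O(\varepsilon^3),\qquad \mu_m=2im-\tfrac34m^2\varepsilon+O(\varepsilon^2).
\]
We can write $Z=\text{const}+\sum c_me_m+O(\varepsilon^2)$, where $c_{\pm1}=1/4\pi+O(\varepsilon)$ and the other $c_m$ are $O(\varepsilon)$. By Duhamel's formula and Lemma~\ref{L2}, $(P_t-e^{\mu_mt})(e_m-\av{e_m})$ is $O(\varepsilon)$ in $L^1(dt;L^\infty)$. The $O(\varepsilon^2)$ remainder of $Z$ contributes the same order to $S$. So \eqref{Sid} gives
\[
\int_0^\infty\Big|S(t)-\sum_{0<|m|\le3}a_me^{\mu_mt}\Big|dt=O(\varepsilon),
\]
with $a_{\pm1}=1/4\pi+O(\varepsilon)$ and the other $a_m=O(\varepsilon)$. In particular $\int|S|\,dt=O(1/\varepsilon)$.

The two leading terms $[4\pi(i\omega-\mu_{\pm1})]^{-1}$ of $\hat S(i\omega)$ have positive real part. Their sum is $O(|\omega|+\varepsilon)$ for $|\omega|\le1$. Every other term is $O(\varepsilon)$ or $O(\varepsilon/(\varepsilon+|\omega-2m|))$. Scaling back proves (b).
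\end{proof}

Neither expansion applies to neurons near threshold. However, their total response can be computed exactly.

\begin{proposition}[Sum rule]\label{sum}
For every $D>0$ and every real $\omega$,
\[
\int_{-\infty}^\infty\hat S(i\omega,q)\,dq=\frac14 .
\]
The integral converges absolutely, uniformly for bounded $\omega$.
\end{proposition}

\begin{proof}
We may take $D=1$. Convergence follows from Lemma~\ref{L3}.

Let $H=-\partial_x^2-v(x)-\dot W(x)$ on $[0,\Lambda]$, with Dirichlet conditions and bounded continuous $v$. If $\psi$ solves $H\psi=q\psi$ with $\psi(0)=0$, then $V=-\psi'/\psi$ is a neuron with input $q+v$ started just after a spike. By the oscillation theorem for white noise~\cite{FN}, its number of spikes $\mathcal N(q,v)$ in $(0,\Lambda)$ is the number of eigenvalues below $q$. The Feynman--Kac formula for white noise~\cite{GL}, averaged over the noise, then reads
\begin{equation}\label{FK}
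\tau\int e^{-\tau q}\,\E\mathcal N(q,v)\,dq=\E\operatorname{Tr}e^{-\tau H}
=\frac1{\sqrt{4\pi\tau}}\int_0^\Lambda\E\Big[Y\,e^{\int_0^\tau v(x+b_r)dr};\ x+b\subset(0,\Lambda)\Big]dx .
\end{equation}
Here $b$ is a Brownian bridge from $0$ to $0$ of duration $\tau$ and generator $\partial_x^2$. The weight is $Y=\exp(\frac12\int\ell^2dx)$, where $\ell$ is the occupation density of $b$. The variable $\int\ell^2$ scales as $\tau^{3/2}$ and has exponential moments of all orders.

Take $v(x)=\alpha g(\Lambda-x)$, with $g\ge0$ continuous and compactly supported in $(0,\infty)$. The quotient $\alpha^{-1}\E[\mathcal N(q,v)-\mathcal N(q,0)]$ is nonnegative. Let $\alpha\downarrow0$ and then $\Lambda\to\infty$. By \eqref{count} and \eqref{mix}, the quotient converges to $\int g(t)(f'-S(t,q))\,dt$, and it stays locally bounded in $q$.

On the right of \eqref{FK}, differentiation in $\alpha$ inserts $\int_0^\tau g(\Lambda-x-b_r)\,dr$. The measure on loops $x+b$ is invariant under cyclic shifts of time, so we may replace this by $\tau g(\Lambda-x)$. The limits pass through the integral in $q$, because the integrands are nonnegative and their Laplace transforms at $\tau/2$ and $2\tau$ stay bounded. Hence, for almost every $t$,
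\[
\int e^{-\tau q}\big(f'(q)-S(t,q)\big)dq=(4\pi\tau)^{-1/2}\,\E[Y;\ \max b<t].
\]
Letting $t\to\infty$ in the same way and subtracting gives
\[
\int e^{-\tau q}S(t,q)\,dq=(4\pi\tau)^{-1/2}\,\E[Y;\ \max b>t].
\]
Lemma~\ref{L3} justifies Fubini's theorem, so
\[
\int e^{-\tau q}\hat S(i\omega,q)\,dq=(4\pi\tau)^{-1/2}\,\E\Big[Y\int_0^{\max b}e^{-i\omega t}dt\Big].
\]
Since $\Prob(\max b>t)=e^{-t^2/\tau}$, we have $\E\max b=\sqrt{\pi\tau}/2$. By Brownian scaling and dominated convergence, the right side tends to $1/4$ as $\tau\to0$.
\end{proof}

\section{Stability for Mexican hat coupling}\label{S4}

We now prove Theorem~\ref{T2}. For (a), the operator $\cW f'$ is self-adjoint on $L^2(f'dz)$, with spectrum in $(-\infty,1]$. Equation \eqref{eig} reads $(1+\lambda/\beta-\cW f')v=-\lambda\cW(\hat Sv)$. For $\re\lambda\ge0$, the left side has norm at least $|\lambda|\,\|v\|/\beta$. The right side has norm at most $C|\lambda|\,\|v\|$, with $C$ independent of $\beta$. So $\lambda=0$ if $\beta<1/C$, and then $v\in\mathbb CU'$. Clearly $\Gamma>0$ for small $\beta$. The rest of this section proves (b).

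\subsection{Continuation of the bump}

Write $f_D$ for the firing rate at noise $D$. By Lemma~\ref{L3} and scaling, $f'_D(q)\le C|q|^{-1/2}$, and $f_D'\to f_0'$ locally uniformly away from $q=0$. Also $f_D\to f_0$ locally uniformly. Since the zeros $z_e$ are simple, $|I+U|^{-1/2}$ is bounded in $L^{3/2}$ for $U$ near $U_0$ in $C^1$. Hence $(U,D)\mapsto f_D'(I+U)\in L^1$ is continuous up to $D=0$.

The operator $\cW$ maps $L^1$ to $C^1$. On even $C^1$ functions, $1-\cW f_0'$ is a compact perturbation of the identity. It is injective there, because the eigenvalue $1$ is simple and $U_0'$ is odd. The implicit function theorem gives bumps $U_D\to U_0$ in $C^1$. They converge in $C^2$ because $w''$ is a finite measure.

The operator $\cW^{1/2}$ maps $L^2$ to $H^1$. The compact self-adjoint operators $A_D=\cW^{1/2}f_D'\cW^{1/2}$ therefore converge in norm to $A_0$. They have the same nonzero eigenvalues as $\cW f'_D$. For small $D$, exactly one eigenvalue lies above a fixed number less than $1$, counted with multiplicity. Translation invariance forces it to equal $1$. So $U_D$ is rate stable, and $A_D\le1$.

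\subsection{A lower bound on the response}

We claim that, as $D\to0$,
\begin{equation}\label{passive}
\re\int\hat S(\lambda,q(z))\,|v(z)|^2dz\ge-o(1)\,\|v\|_1^2
\end{equation}
uniformly for $v\in H^1$ and $\re\lambda\ge0$. The left side is bounded and harmonic in $\lambda$, so it suffices to take $\lambda=i\omega$.

Fix $q_*>0$ so small that, for small $D$, the set $\{|q(z)|\le q_*\}$ consists of one interval about each $z_e$, on which $|U_D'|$ is bounded below.

On $\{q\le-q_*\}$, Lemma~\ref{L3}(a) gives $|\hat S|\le CD^{-2/3}e^{-c/D}$.

On $\{q\ge q_*\}$, the bound \eqref{neg} holds with $\varepsilon=Dq^{-3/2}$. Its right side is bounded. It tends to zero uniformly, except where $q(z)$ is within an arbitrarily small fixed distance of one of the three values $\omega^2/4m^2$. The exceptional set has small measure uniformly in $\omega$, because $U_D\to U_0$ uniformly and the positive level sets of $I+U_0$ are null.

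On the interval about $z_e$, substitute $q(z)=D^{2/3}r$ and put $\omega'=\omega D^{-1/3}$. Write $\hat S_1$ for the function $\hat S$ at $D=1$. The contribution is
\begin{equation}\label{edge}
\re\int_{|r|\le q_*D^{-2/3}}\hat S_1(i\omega',r)\,\frac{|v(z)|^2}{|U_D'(z)|}\,dr .
\end{equation}
Integrating \eqref{neg} over a dyadic block $[R,2R]$ gives $O(R^{-3/2}\log R)$, uniformly in $\omega'$. Given $\alpha>0$, we can therefore make the following choices in order.
\begin{enumerate}
\item Choose $K_0$ so that the negative part of $\re\hat S_1$ has integral less than $\alpha$ over $|r|>K_0$, for all $\omega'$. For $r<-K_0$ this uses Lemma~\ref{L3}(a).
\item By the Riemann--Lebesgue lemma, choose $\omega_0$ so that $|\int_{-K_0}^{K_0}\hat S_1\,dr|<\alpha$ for $|\omega'|>\omega_0$.
\item By the sum rule, choose $K\ge K_0$ so that $\re\int_{-K}^K\hat S_1\,dr>0$ for $|\omega'|\le\omega_0$.
\end{enumerate}
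Then $\re\int_{-K}^K\hat S_1\,dr\ge-2\alpha$ for every $\omega'$. Functions in $H^1$ are H\"older continuous, so on $|r|\le K$ the weight in \eqref{edge} equals $|v(z_e)|^2/|U_0'(z_e)|+o(1)\|v\|_1^2$. On the rest of the interval it is at most $C\|v\|_1^2$. Thus \eqref{edge} is at least $-(C\alpha+o(1))\|v\|_1^2$, which proves \eqref{passive}.

\subsection{Stability and the weak noise limit}

Suppose that \eqref{eig} holds with $v\ne0$, $\lambda\ne0$ and $\re\lambda\ge0$. Put $y=(1+\lambda/\beta)^{-1}\cW^{1/2}(\chi v)$, so that $v=\cW^{1/2}y$. Then $(1+\lambda/\beta)\|y\|_{L^2}^2=\int\chi|v|^2dz$, or equivalently
\[
\frac{(y,(1-A_D)y)}{\lambda}+\frac{\|y\|_{L^2}^2}{\beta}+\int\hat S(\lambda,q)\,|v|^2dz=0 .
\]
The first term has nonnegative real part. By \eqref{passive}, the real part of the whole expression is at least $(1/\beta_1-o(1))\|y\|_{L^2}^2$. This is a contradiction for small $D$.

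Next, $\int U_D'^2f_D'\,dz\to\Gamma_0$. By Lemma~\ref{L3}, $\rho$ tends to $1/2$ where $I+U_0>0$ and to $0$ where $I+U_0<0$. Integrating by parts,
\[
\frac12\int U_D'^2\rho'\,dz=-\frac12\int U_D''\,\rho\,dz\longrightarrow-\frac14\int_{I+U_0>0}U_0''\,dz=\frac{\mathcal E}4 .
\]
This proves the first part of \eqref{law}. In particular $\Gamma>0$, and $U_D$ is stable.

It remains to evaluate $D\int U_D'^2\av{Z^2}\,dz$. By Lemma~\ref{L3}, the region $|q|\ge q_*$ contributes $O(D)$. The interval about $z_e$ contributes
\[
D\int_{|r|\le q_*D^{-2/3}}|U_D'(z)|\,\av{Z^2}_{r,\,D=1}\,dr .
\]
Without the factor $|U_D'|$, the integral is asymptotic to $\frac3{8\pi^2}\cdot\frac23\log(1/D)$. Let $D\to0$ and then $q_*\to0$. The total is asymptotic to $\mathcal E D\log(1/D)/4\pi^2$. Dividing by $\Gamma^2$ completes the proof of Theorem~\ref{T2}. \qed

\section{Analysis of the finite $N$ effect}\label{S5}

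We now prove Theorem~\ref{T1}, with $D$ and $\beta$ fixed. The main difficulty is that terms quadratic in the fluctuations have size $1/N$, so they could produce a drift on the time scale $N$. We show that reflection symmetry cancels them.

Set
\[
T=N^{\min(\epsilon/3,\,1/20)},\qquad \delta=T^{1/8}N^{-1/2},\qquad \ell_N=(\log N)^2 .
\]
We write $Y\prec y$, or $Y=O_\prec(y)$, if the $L^r(\Prob)$ norm of $Y$ is at most $C_{r,\alpha}N^\alpha y$ for all $r<\infty$ and $\alpha>0$. The constants are uniform in times, lattice centers and deterministic test functions. Such bounds pass to products, to integrals, and to maxima of polynomially many variables. An event is \emph{negligible} if its probability is $O(N^{-K})$ for every $K$. Drives are measured in $H^1$ and measures in $H^{-1}$, with pairing $(\cdot,\cdot)$. We use the elementary bounds
\begin{equation}\label{quad}
\|a\mu\|_{-1}\le C\|a\|_1\|\mu\|_{-1},\qquad \Big\|\frac1N\sum_ja(z_j)\delta_{z_j}-a\Big\|_{-1}\le\frac CN\|a\|_1 .
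\end{equation}

\subsection{The linear equation}

The synapse acts on a spike count $y$ through the filter
\[
(\mathsf Fy)(t)=\beta y(t)-\beta^2\int_0^te^{-\beta(t-s)}y(s)\,ds .
\]
Let $b_t=\mathsf F(Z-BP_\bullet k)(t)$ and $\cK(t)v=\cW(\av{b_t}_{q(\cdot)}v)$. The filter sends a constant to a decaying exponential. So Lemma~\ref{L1} gives
\[
\|b_t\|_\infty\le Ct^{-1/2}e^{-\gamma t},\qquad \|\av{b_t}_{q(\cdot)}\|_1\le Ce^{-\gamma t}.
\]
The Laplace transform $\hat\cK(\lambda)=(1+\lambda/\beta)^{-1}\cW\chi(\lambda,q)$ is compact on $H^1$, analytic for $\re\lambda>-\gamma$, and tends to zero at infinity. By stability and the analytic Fredholm theorem, $(1-\hat\cK)^{-1}$ has no pole other than $0$ in $\re\lambda\ge-\gamma$, after decreasing $\gamma$.

Let $\varphi=f'U'$, so that $\cW\varphi=U'$. The kernel of $1-\hat\cK(0)$ is spanned by $U'$, and its range is annihilated by $\varphi$. By \eqref{Sid}, $(\varphi,-\hat\cK'(0)U')=\Gamma\neq0$. The pole is therefore simple, and its residue $\Pi$ has range spanned by $U'$.

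Let $\cR=\cK+\cK*\cR$ be the resolvent kernel. By Plancherel's theorem, $\hat\cR-\hat\cK=\hat\cK(1-\hat\cK)^{-1}\hat\cK$ is integrable on vertical lines that avoid the pole. Shifting the contour gives
\begin{equation}\label{res}
\cR(t)=\Pi+O(e^{-\gamma t}).
\end{equation}

\subsection{Fluctuations of the phases}

Fix a center $x\in N^{-1}\mathbb Z$. A subscript $x$ denotes translation by $x$. Put $v=u-U_x$ and $q_j=q_x(z_j)$. For a deterministic family $g=(g_j)$ of periodic functions, let $\|g\|=\max_j\|g_j\|_\infty$ and define
\[
m[g]=\frac1N\sum_j\av{g_j}_{q_j}\delta_{z_j},\qquad \eta_t[g]=\frac1N\sum_jg_j(\theta_j(t))\,\delta_{z_j}-m[g].
\]
In the $j$th component, $P_t$, $Z$, $k$ and $b_t$ are taken at input $q_j$.

Choose a starting time, call it $0$, and choose a level at most $1$. Let $\tau$ be the first time that $\|v\|_1$ exceeds this level. The \emph{cut-off network} gives neuron $j$ the input $q_j+\tilde v(z_j,t)$, where $\tilde v=v\mathbf 1_{t<\tau}$. It exists for all time and agrees with the true network up to $\tau$. For this network, \eqref{duh} gives
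\begin{equation}\label{eta}
\eta_t[g]=\eta_0[P_tg]+\int_0^t\tilde v(s)\,\big(m+\eta_s\big)[BP_{t-s}g]\,ds+M_t[g],
\end{equation}
where $M_t[g]$ collects the stochastic integrals.

The stochastic integral of each neuron is bounded by $C\|g\|$, since all other terms in \eqref{duh} are. Its bracket therefore has bounded moments. The integrals of different neurons are orthogonal, so the Burkholder--Davis--Gundy inequality in $H^{-1}$ gives
\begin{equation}\label{BDG}
M_t[g]\prec N^{-1/2}\|g\| .
\end{equation}

For the true network and $t\ge\ell_N$, define
\[
\Delta(t,x)=\|v(t)\|_1+\int_{t-\ell_N}^t(t-s)^{-1/2}\|v(s)\|_1\,ds
\]
if $\|v\|_1\le1$ throughout $[t-\ell_N,t]$, and $\Delta(t,x)=\infty$ otherwise. Apply \eqref{eta} from time $t-\ell_N$, with level $1$. By \eqref{mix} and \eqref{BDG},
\begin{equation}\label{burn}
\|\eta_t[g]\|_{-1}\le\big(C\Delta(t,x)+O_\prec(N^{-1/2}))\,\|g\| .
\end{equation}
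Thus control of the recent drive gives control of the phases.

\subsection{One time window}

Consider a window of length $T$ starting at a time $t_0\ge T$, and the event $A=\{\Delta(t_0,x)\le\delta\}$. For the first window take $t_0=0$, $x=0$, and let $A$ be the whole space. Shift $t_0$ and $x$ to zero, and multiply all quantities by $\mathbf 1_A$. By \eqref{burn}, or by independence in the first window, $\eta_0[g]\prec\delta\|g\|$. Hence $\eta_0[P_tg]\prec\delta e^{-\gamma t}\|g\|$.

Use the cut-off network with level $N^{-1/4}$. Inserting \eqref{count} into \eqref{micro2} gives
\begin{equation}\label{volt}
v=\cK*\tilde v+F^0+F^M+F^Q .
\end{equation}
The forcing terms are
\begin{align*}
F^0(t)&=e^{-\beta t}v(0)+\cW\,\mathsf F\big(\eta_0[k-P_\bullet k]\big)(t)\prec\delta e^{-\gamma t},\\
F^M(t)&=\frac{\sqrt D}N\sum_jw(\cdot-z_j)\int_0^tb_{t-s}(\theta_j(s))\,dW_j\prec N^{-1/2},\\
F^Q(t)&=\int_0^t\cW\big(\tilde v(s)\,\eta_s[b_{t-s}]\big)ds+O(1/N).
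\end{align*}
The last error comes from \eqref{quad}. To bound $F^M$, note that the part containing $Z$ has an exponentially decaying integrand, and the other part is $-\cW\,\mathsf F(M_\bullet[k])$.

Let $y_r$ be the supremum over $t\le T$ of the $L^r(\Prob)$ norm of $\|\tilde v(t)\|_1$. By \eqref{eta}, the $L^r$ norm of $\eta_t[g]$ is at most $C(N^\alpha\delta+y_r)\|g\|$. For $t<\tau$ we may solve \eqref{volt} using $\cR$. This gives
\[
y_r\le CT\big(N^\alpha\delta+N^{-1/4}y_r\big).
\]
Since $TN^{-1/4}\to0$, it follows that
\begin{equation}\label{apriori}
\tilde v(t)\prec T\delta,\qquad \eta_t[g]\prec T\delta\,\|g\|,\qquad F^Q(t)\prec T^2\delta^2 .
\end{equation}

By \eqref{count}, the population average of $n(\theta_j(t))-n(\theta_j(0))-f(q_j)t$ is $O_\prec(T^2\delta)$. So the average number of spikes per neuron between successive times of a grid of spacing $1/N$ is $O_\prec(T^2\delta)$. By \eqref{micro2}, this bounds the variation of $u$ between grid times. Hence $\sup_{t\le\tau\wedge T}\|v\|_1\prec T^2\delta$, which is smaller than the cut-off level by a power of $N$. Outside a negligible event we therefore have $\tau>T$, and the true network satisfies
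\begin{equation}\label{sup}
\sup_{t\le T}\|v(t)\|_1\prec T^2\delta .
\end{equation}

Put $v^0=F^0+\cR*F^0$ and $v^M=F^M+\cR*F^M$. Then $v=v^0+v^M+O_\prec(T^3\delta^2)$ on $\{\tau>T\}$. By \eqref{res},
\begin{equation}\label{split}
v^0(t)=a_0U'+O_\prec(\delta e^{-\gamma t}),\qquad v^M(t)=a(t)U'+O_\prec(N^{-1/2}).
\end{equation}
Here $a_0U'=\Pi\int_0^\infty F^0$ and $a(t)U'=\Pi\int_0^tF^M$. So $a_0\prec\delta$ is known at the start of the window, and $\dot a\prec N^{-1/2}$.

Let $y$ be the lattice point nearest to $-a_0-a(T)$. Then $y\prec T\delta$, and $U_y=U-yU'+O(y^2)$. Applying \eqref{split} on $[T-\ell_N,T]$, we obtain, outside a negligible event,
\begin{equation}\label{close}
\Delta(T,y)\prec N^{-1/2}.
\end{equation}

\subsection{The position of the bump}

We locate the bump using both the drive and the phases. For a lattice point $x$, let
\[
\Psi_t(x)=\frac1\beta(\varphi_x,u(t))+\frac1N\sum_jU_x'(z_j)\,k\big(\theta_j(t),q_x(z_j)\big).
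\]
Its mean field value for a bump centered at $0$ is
\[
G(x)=\frac1\beta(\varphi_x,U)+\int U_x'(z)\,\av{k(\cdot,q_x(z))}_{q(z)}\,dz .
\]
This function is smooth and odd. By \eqref{h} and \eqref{Sid}, $G'(0)=\Gamma$, so $G(x)=\Gamma x+O(|x|^3)$.

Apply \eqref{quad} and \eqref{burn}, with center $y$, to the test functions in $\Psi$ and to their lattice difference quotients in $x$. Simultaneously for all lattice points $x,y$, we get
\begin{equation}\label{Psi}
|\Psi_t(y)|\le\Delta',\qquad |\Psi_t(x)-\Psi_t(y)-G(x-y)|\le|x-y|\,\Delta',
\end{equation}
where $\Delta'=C\Delta(t,y)+O_\prec(N^{-1/2})$. In our window $\Psi_0(0)\prec\delta$. For the first window this follows from independence.

We next compute the evolution of $\Psi_t(0)$. Since $\cW\varphi=U'$, each spike enters the first term of $\Psi$ with weight $U'(z_j)/N$. It combines with the second term to form the smooth function $h=n+k$. By symmetry, $(\varphi,U)=0$ and $\sum_jU'(z_j)f(q_j)=0$. So \eqref{h} and \eqref{quad} give
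\begin{equation}\label{dPsi}
d\Psi_t(0)=d\mathcal M+\big(\eta_t[Z],U'v\big)\,dt+O(\|v\|_1/N)\,dt,\qquad
d\mathcal M=\frac{\sqrt D}N\sum_jU'(z_j)Z(\theta_j)\,dW_j .
\end{equation}

\begin{lemma}\label{drift}
Let $\mathcal F_t$ be the filtration of the window. Outside a negligible event,
\[
\int_0^T\big(\eta_t[Z],U'v\big)\,dt=\zeta+O_\prec(\delta^2),
\]
where $\zeta$ is $\mathcal F_T$-measurable, $\E[\zeta\mid\mathcal F_0]=0$, and $\zeta\prec T^3\delta^2$.
\end{lemma}

\begin{proof}
Work in the cut-off network. By \eqref{eta} and \eqref{apriori}, $\eta_t[Z]=\eta^0_t+\eta^M_t+O_\prec(T^3\delta^2)$ on $\{\tau>T\}$, where
\[
\eta_t^0=\eta_0[P_tZ]+\int_0^tv^0(s)\,m[BP_{t-s}Z]\,ds,\qquad
\eta_t^M=M_t[Z]+\int_0^tv^M(s)\,m[BP_{t-s}Z]\,ds .
\]
Replacing $\eta_t[Z]$ by $\eta^0+\eta^M$ and $v$ by $v^0+v^M$ changes the integral by $O_\prec(T^5\delta^3)$, and $T^5\delta\le1$. The new integral is $O_\prec(T^3\delta^2)$. Let $\zeta$ be the new integral minus its conditional mean given $\mathcal F_0$. It remains to bound that mean.

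Both $\eta^0$ and $v^0$ are $\mathcal F_0$-measurable, while $\eta^M$ and $v^M$ have conditional mean zero. The two cross terms therefore contribute nothing.

By \eqref{split}, $\eta_t^0=a_0U'\mu+O_\prec(\delta e^{-\gamma t})$, where the measure $\mu=\int_0^\infty m[BP_sZ]\,ds$ is even. Since $(\mu,U'^3)=0$, we get $(\eta_t^0,U'v^0)\prec\delta^2e^{-\gamma t}$. Its integral is $O_\prec(\delta^2)$.

By the stochastic Fubini theorem, $v^M(t)$ and $\eta^M_t$ each have the form
\[
\frac1N\sum_j\int_0^t\kappa_j(t-s,\theta_j(s))\,dW_j(s)
\]
with deterministic kernels $\kappa_j$. For $v^M$ the kernel is bounded in $H^1$ by $C(1+(t-s)^{-1/2})$. For $\eta^M$ it is bounded in $H^{-1}$ by $C$, because $Z$ is smooth and so $BP_tZ$ is bounded. The reflection $z\to-z$ exchanges the kernels of neurons $j$ and $-j$, and it changes the sign of $U'$. The It\^o isometry gives
\[
\E\big[(\eta_t^M,U'v^M(t))\,\big|\,\mathcal F_0\big]=\frac1{N^2}\,\E\Big[\sum_j\int_0^tc_j(t-s,\theta_j(s))\,ds\,\Big|\,\mathcal F_0\Big],
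\]
with $c_{-j}=-c_j$ and $|c_j|\le C(1+(t-s)^{-1/2})$. Since $q_{-j}=q_j$, the stationary means of the $c_j$ sum to zero. The sum over $j$ is therefore $N(\eta_s[c],1)$. By \eqref{apriori}, the last display is $O_\prec(T^2\delta/N)$. Its integral over the window is $O_\prec(\delta^2)$.
\end{proof}

Define the next center $x'$ as the lattice point nearest to $-\Psi_T(0)/\Gamma$. The following bounds hold outside a negligible event. By \eqref{dPsi} and Lemma~\ref{drift}, $x'\prec\sqrt{T/N}$. By \eqref{close} and \eqref{Psi}, $\Psi_T(0)=-\Gamma y+O_\prec(N^{-1/2})$. Hence $x'-y\prec N^{-1/2}$, and so $\Delta(T,x')\prec N^{-1/2}$. Since $\delta$ exceeds $N^{-1/2}$ by a power of $N$,
\begin{equation}\label{next}
\Delta(T,x')\le\delta\quad\text{outside a negligible event.}
\end{equation}
Finally, \eqref{Psi} with center $x'$ gives
\begin{equation}\label{resid}
\Psi_T(x')\prec N^{-1}+(T/N)^{3/2}+\delta\sqrt{T/N}\prec T^{5/8}/N .
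\end{equation}

\subsection{Summing the windows}

Start from $x_0=0$. Define $x_{i+1}$ from the window $[iT,(i+1)T]$ with center $x_i$ as above, and set $X_N(t)=x_i$ for $iT\le t<(i+1)T$. If \eqref{next} ever fails, freeze $X_N$.

The bounds for a window use only the event $A$. Their constants therefore do not depend on $i$. They apply to the random center $x_i$, because it is known at time $iT$ and takes only $N$ values modulo $1$. By \eqref{next} and a union bound, every window up to time $N^K$ starts in its event $A$, outside a negligible event. The first assertion of Theorem~\ref{T1} follows from \eqref{sup}.

Join the martingales in \eqref{dPsi} into one continuous martingale $\mathcal M$. By Lemma~\ref{drift} and \eqref{resid}, uniformly for $i\le CN/T$,
\[
-\Gamma x_i=\mathcal M(iT)+\sum_{l<i}\zeta_l+O_\prec\Big(\delta+\frac NT\cdot\frac{T^{5/8}}N\Big).
\]
The error tends to zero. The $\zeta_l$ are martingale differences, so by Doob's inequality their largest partial sum has $L^2$ norm at most $CN^\alpha\sqrt{N/T}\,T^3\delta^2$. This also tends to zero. By \eqref{apriori} with $g=Z^2$, the bracket of $\mathcal M$ at time $Nt$ converges in probability to $tD\int U'^2\av{Z^2}\,dz$. The martingale central limit theorem completes the proof of Theorem~\ref{T1}. \qed

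\section{Discussion and future direction}

For a stable bump with $D>0$, mean field theory gives the correct shape for all polynomial times, and the correct position for times $o(N)$. At time $Nt$ the drive converges in law to $U(\cdot-\sigma\mathcal B_t)$, where $\mathcal B$ is a standard Brownian motion. Fluctuations about any fixed bump are then of order one.

The synaptic rate enters \eqref{sigma} only through $\Gamma$. Thus $\sigma$ increases with $\beta$ over the stable range, and is asymptotically proportional to $\beta$ for slow synapses. Under the hypotheses of Theorem~\ref{T2}(b), faster synapses make the bump wander faster while the mean field bump stays stable. This agrees qualitatively with the observations of~\cite{QC14}.

In the same weak noise regime, the edges play two roles. Any fixed neighborhood of them supplies all of the noise to leading order. They also supply the friction $\mathcal E/4$, which the rate equation lacks. Because of this friction, the coefficient in \eqref{law} tends to the finite value $4/(\pi^2\mathcal E)$ as $\beta$ grows.

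Our limits are ordered: first $N\to\infty$, and then $D\to0$ with $\beta$ bounded. We have not treated noise that vanishes as a power of $N$, or the deterministic network. Stability at weak noise for kernels with negative Fourier coefficients also lies outside Theorem~\ref{T2}(b).

\end{document}
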